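# A Short Stability Proof for Backstepping-based Adaptive Set-Point Control of a Bicopter with Unknown Mass and Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem for the adaptive bicopter controller of Portella Delgado and Goel. As in their derivation, the reference is constant, the signs of the unknown parameters are known, and the gains are arbitrary positive numbers. Several printed formulas are corrected, since the theorem is false when they are taken literally. The proof differentiates one quadratic function and needs neither an expansion of the control law nor an invariance principle. It shows that hover with exact estimates is Lyapunov stable and that the backstepping errors of nearby solutions converge to zero. For arbitrary initial errors and nonzero initial thrust, it shows that these errors converge to zero unless the thrust reaches zero in finite time.

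**keywords:** adaptive backstepping, bicopter, Lyapunov stability, zero-thrust singularity.

## I. INTRODUCTION

A multicopter that carries changing payloads must be flown without accurate values of its mass and inertia. These parameters multiply the control inputs, so a controller that divides by their estimates may become undefined during adaptation.

Adaptive approaches to multicopter control include geometric control [1], concurrent learning [2], and energy shaping [3]. For the bicopter, which is the planar version of the problem, dynamic extension has been combined with input-output linearization [4] and with backstepping [5]. Portella Delgado and Goel [6] gave a backstepping controller that inverts no parameter estimate. Their Theorem 1 asserts that the origin of the four backstepping errors is asymptotically stable for all positive gains, and a remark adds that the thrust must be nonzero.

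The argument in [6] is the only one for this theorem known to us. It differentiates four nested Lyapunov functions, expands the derivative of the last virtual control term by term, and applies the invariance principle on a sublevel set. The resulting formulas contain errors, and large sublevel sets contain points of zero thrust, where the controller is undefined.

This paper shortens the argument in two ways. First, the controller is written with two derivative operators, so that each error equation is a rearrangement of a definition. The long expansions and the three intermediate Lyapunov functions disappear. Second, a one-line averaging inequality replaces the invariance principle. The same inequality deals with the singularity, because the derivative of the thrust vector stays bounded however small the thrust is. For a constant reference and the corrected controller, we thus obtain local asymptotic stability, as well as convergence of the errors from any initial condition for which the thrust does not reach zero in finite time.

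The tools are classical. Estimation of reciprocal parameters, skew-symmetric error systems, and chain-rule expressions for virtual controls are standard in adaptive backstepping [7]. The averaging inequality is the one used by Farkas and Wegner [8] to prove Barbălat's lemma. A lower bound on the thrust near hover is also used in [9]. The global convergence argument of [7] needs a controller that is defined everywhere, and [10] treats a related singularity by modifying the controller. Here, the thrust bound for large initial errors is deduced from the closed-loop equations.

Section II states the model. Section III defines the controller and contains the entire proof. Section IV lists the corrections to [6] and shows that neither the printed formulas nor an unconditional global statement can be retained. Section V concludes the paper.

## II. PROBLEM FORMULATION

Let $x_1=(r_1,r_2)$ be the position of the bicopter, $x_2$ its velocity, $\phi$ its roll angle, $F$ the total thrust, and $M$ the moment. All vectors are columns, and $|\cdot|$ is the Euclidean norm. With
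$$
x_3\triangleq(\phi,F),\qquad x_4\triangleq(\dot\phi,\dot F),\qquad u\triangleq(\ddot F,M),
$$
the extended model of [6] is
$$
\dot x_1=x_2,\qquad \dot x_2=f_2+\theta_1g_2(x_3),\qquad \dot x_3=x_4,\qquad \dot x_4=g_4u, \tag{1}
$$
where
$$
f_2\triangleq\begin{bmatrix}0\\-g\end{bmatrix},\qquad
g_2\triangleq F\begin{bmatrix}-\sin\phi\\ \cos\phi\end{bmatrix},\qquad
g_4\triangleq\begin{bmatrix}0&\theta_2\\1&0\end{bmatrix},
$$
and $g>0$. The unknown constants $\theta_1=m^{-1}$ and $\theta_2=J^{-1}$ are the reciprocals of the mass and the inertia. The proof uses only that they are nonzero and that their signs $\sigma_1,\sigma_2$ are known. Define $p_i\triangleq\theta_i^{-1}$ and
$$
\mathcal G_2\triangleq\frac{\partial g_2}{\partial x_3}
=\begin{bmatrix}-F\cos\phi&-\sin\phi\\-F\sin\phi&\cos\phi\end{bmatrix}.
$$
Note that $|g_2|=|F|$ and $\det\mathcal G_2=-F$. Solutions are considered in the region $F\ne0$, with $\phi$ taken modulo $2\pi$.

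The desired position $\xi_1\in\mathbb R^2$ is constant. This is also the setting of the stability analysis in [6], which takes the derivative of $x_1-\xi_1$ to be $x_2$.

## III. ADAPTIVE BACKSTEPPING CONTROL

The controller has positive gains $k_1,\dots,k_4,\gamma_1,\gamma_2,\alpha_1,\alpha_2$. Its states are estimates $\hat p_1,\hat p_2$ of $p_1,p_2$ and two estimates $\hat\theta_1,\hat\vartheta_1$ of $\theta_1$. A tilde denotes an estimate minus the true value.

For a smooth function $h(x_1,x_2,x_3,\hat p_1,\hat\theta_1)$, define
$$
D_0h\triangleq\frac{\partial h}{\partial x_1}x_2+\frac{\partial h}{\partial x_2}f_2+\frac{\partial h}{\partial x_3}x_4+\frac{\partial h}{\partial\hat p_1}\dot{\hat p}_1+\frac{\partial h}{\partial\hat\theta_1}\dot{\hat\theta}_1,
\qquad
D_1h\triangleq\frac{\partial h}{\partial x_2}g_2,
$$
where $\dot{\hat p}_1$ and $\dot{\hat\theta}_1$ stand for the update laws in (4) and (6) below. The controller can compute both $D_0h$ and $D_1h$, and the chain rule reads
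$$
\dot h=D_0h+\theta_1D_1h. \tag{2}
$$

### A. $e_1$ stabilization

Define $e_1\triangleq x_1-\xi_1$ and $e_2\triangleq x_2+k_1e_1$. Then
$$
\dot e_1=-k_1e_1+e_2. \tag{3}
$$

### B. $e_2$ stabilization

Let $\Phi\triangleq e_1+f_2+k_1x_2$, and set
$$
\xi_3\triangleq-\hat p_1\Phi-k_2\sigma_1e_2,\qquad e_3\triangleq g_2-\xi_3,\qquad
\dot{\hat p}_1=\gamma_1\sigma_1e_2^{\rm T}\Phi. \tag{4}
$$
Since $\dot e_2=-e_1+\Phi+\theta_1(e_3+\xi_3)$ and $\theta_1p_1=1$,
$$
\dot e_2=-e_1-k_2|\theta_1|e_2+\theta_1e_3-\theta_1\tilde p_1\Phi. \tag{5}
$$

### C. $e_3$ stabilization

Let $w\triangleq e_2-D_1\xi_3$ and $b\triangleq-D_0\xi_3+\hat\theta_1w+k_3e_3$, which are polynomials in $x_1,x_2,g_2,\hat p_1,\hat\theta_1$. Set
$$
\xi_4\triangleq-\mathcal G_2^{-1}b,\qquad e_4\triangleq x_4-\xi_4,\qquad
\dot{\hat\theta}_1=\alpha_1e_3^{\rm T}w. \tag{6}
$$
Then
$$
\dot g_2=\mathcal G_2x_4=\mathcal G_2e_4-b. \tag{7}
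$$
Subtracting $\dot\xi_3=D_0\xi_3+\theta_1(e_2-w)$ gives
$$
\dot e_3=-\theta_1e_2-k_3e_3+\mathcal G_2e_4-\tilde\theta_1w. \tag{8}
$$

### D. $e_4$ stabilization

Define
$$
\Sigma\triangleq\mathcal G_2^{\rm T}e_3-D_0\xi_4,\qquad \Psi\triangleq-D_1\xi_4,\qquad v\triangleq\Sigma+\hat\vartheta_1\Psi. \tag{9}
$$
The control and the last two update laws are
$$
u=-\begin{bmatrix}0&1\\ \hat p_2&0\end{bmatrix}v-k_4\begin{bmatrix}0&1\\ \sigma_2&0\end{bmatrix}e_4,\qquad
\dot{\hat p}_2=\gamma_2\sigma_2e_{4,1}v_1,\qquad
\dot{\hat\vartheta}_1=\alpha_2e_4^{\rm T}\Psi, \tag{10}
$$
where $e_{4,1}$ and $v_1$ are the first components of $e_4$ and $v$.

By (2) and (9), $\dot e_4=g_4u+v-\tilde\vartheta_1\Psi-\mathcal G_2^{\rm T}e_3$. With $\Delta\triangleq\operatorname{diag}(|\theta_2|,1)$, the control satisfies $g_4u=-\operatorname{diag}(\theta_2\hat p_2,1)v-k_4\Delta e_4$. Hence
$$
\dot e_4=-\mathcal G_2^{\rm T}e_3-k_4\Delta e_4-\theta_2\tilde p_2\begin{bmatrix}v_1\\0\end{bmatrix}-\tilde\vartheta_1\Psi. \tag{11}
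$$

### E. Stability Analysis

Let $e\triangleq(e_1,e_2,e_3,e_4)$ and $z\triangleq(e,\tilde p_1,\tilde p_2,\tilde\theta_1,\tilde\vartheta_1)$. We use only the last Lyapunov function of [6], namely the positive-definite quadratic form
$$
V(z)\triangleq\frac12\left(|e|^2+\frac{|\theta_1|}{\gamma_1}\tilde p_1^2+\frac{|\theta_2|}{\gamma_2}\tilde p_2^2+\frac{\tilde\theta_1^2}{\alpha_1}+\frac{\tilde\vartheta_1^2}{\alpha_2}\right).
$$
The vectors $x_1,x_2$ and the estimates are affine in $z$, so $g_2=e_3+\xi_3$ and $b$ are polynomials in $z$. At $z=0$, which is hover with exact estimates, $g_2=-p_1f_2\ne0$. Therefore
$$
\ell_*\triangleq\inf\{V(z): g_2=0\text{ at }z\}>0.
$$

As usual in adaptive control, $e=0$ is called *asymptotically stable* if $z=0$ is Lyapunov stable and $e(t)\to0$ whenever $|z(0)|$ is small enough. The parameter errors must enter this definition, since by (5) a solution with $e(0)=0$ and $\tilde p_1(0)\neq0$ leaves the set $e=0$.

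The following case of Barbălat's lemma is proved as in [8].

**Lemma 1.** *If $y:[0,\infty)\to\mathbb R^n$ is Lipschitz and $\int_0^ty$ converges as $t\to\infty$, then $y(t)\to0$.*

*Proof.* Let $C$ be a Lipschitz constant. For every $\delta>0$,
$$
|y(t)|\le\frac1\delta\left|\int_t^{t+\delta}y\right|+C\delta.
$$
Let $t\to\infty$ and then $\delta\to0$. ∎

**Theorem 1.** *Consider the system (1) with a constant reference and the controller (4), (6), (9), (10) with arbitrary positive gains. Let $F(0)\ne0$, and let $[0,T)$ be the maximal interval of existence of the solution in the region $F\ne0$. Then $V$ is nonincreasing, and the following statements hold.*

*(i) If $V(z(0))<\ell_*$, then $T=\infty$ and $e(t)\to0$. In particular, $e=0$ is asymptotically stable.*

*(ii) For any value of $V(z(0))$, either $T=\infty$ and $e(t)\to0$, or $T<\infty$ and $F(t)\to0$ as $t\to T$.*

*Proof.* Differentiate $V$ using (3), (5), (8), and (11). The terms that couple consecutive errors cancel in pairs, and each term with a parameter error is cancelled by the corresponding update law. What remains is
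$$
\dot V=-k_1|e_1|^2-k_2|\theta_1||e_2|^2-k_3|e_3|^2-k_4e_4^{\rm T}\Delta e_4. \tag{12}
$$
Thus $z$ is bounded and $\int_0^T|e|^2<\infty$. Consequently, $x_1,x_2,g_2,b,F,\mathcal G_2$ and the estimates are bounded.

We first show that
$$
\inf_{[0,T)}|F|>0\quad\Longrightarrow\quad T=\infty\ \text{ and }\ e(t)\to0. \tag{13}
$$
Under the hypothesis, $x_4=e_4-\mathcal G_2^{-1}b$ is bounded too. The state then stays in a compact subset of the region $F\ne0$, where the closed loop is smooth. Hence $T=\infty$ and $\dot e$ is bounded, and Lemma 1 applies to $y=|e|^2$.

(i) If $V(z(0))<\ell_*$, then $g_2$ has no zero on the compact set $\{z:V(z)\le V(z(0))\}$, which contains the solution. So $|F|=|g_2|$ is bounded away from zero, and (13) applies. Lyapunov stability follows because $\sqrt V$ is a norm of $z$ and does not increase.

(ii) By (7), $g_2$ is Lipschitz in time. If $T<\infty$, then $|F|=|g_2|$ has a limit at $T$, and (13) forces this limit to be zero.

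If $T=\infty$, note that $\dot x_2=f_2+\theta_1g_2$ is bounded and Lipschitz and that $x_2=e_2-k_1e_1$ is square integrable. Lemma 1 with $y=|x_2|^2$ gives $x_2\to0$. Lemma 1 with $y=\dot x_2$ then gives $g_2\to-p_1f_2\ne0$. Since $|F|$ is continuous and positive and has a positive limit, (13) applies. ∎

**Remark 1.** Part (i) is the assertion of [6, Theorem 1]. Part (ii) covers the sublevel sets of arbitrary size considered in its proof, under only the condition $F\ne0$ of [6, Remark 1]. This matters for the initial estimate $\hat p_1(0)=0$ used in [6]. Indeed, $g_2$ vanishes when $e=0$, $\hat p_1=0$, and the other estimates are exact, so every initial condition with $\hat p_1(0)=0$ has $V\ge\ell_*$.

**Remark 2.** When $T=\infty$, the limits $e\to0$ and $g_2\to-p_1f_2$, together with (4), give $\hat p_1\to p_1=m$. Gravity identifies the mass in a similar way for the controller of [3].

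## IV. ANALYTICAL EXAMPLES

This section compares the controller with the formulas printed in [6] and shows where Theorem 1 cannot be improved. None of it is used in the proof above. We take $\theta_1,\theta_2>0$ in the examples.

### A. Expanded Controller

Let $c\triangleq k_1\hat p_1+k_2\sigma_1$, $a_1\triangleq x_2+k_1f_2$, and $a_2\triangleq f_2+k_1x_2$. Then
$$
w=e_2+cg_2,\qquad b=\dot{\hat p}_1\Phi+\hat p_1a_1+k_2\sigma_1a_2+\hat\theta_1w+k_3e_3,
$$
so $b$ is the bracket in the definition of $\xi_4$ in [6]. Moreover,
$$
\Sigma=\mathcal G_2^{\rm T}e_3+(D_0\mathcal G_2^{-1})b+\mathcal G_2^{-1}D_0b,\qquad \Psi=\mathcal G_2^{-1}D_1b,
$$
where
$$
\begin{aligned}
D_0b={}&\gamma_1\sigma_1(a_2^{\rm T}\Phi+e_2^{\rm T}a_1)\Phi+2\dot{\hat p}_1a_1+(\hat p_1+k_1k_2\sigma_1)f_2+\dot{\hat\theta}_1w\\
&+\hat\theta_1(a_2+k_1\dot{\hat p}_1g_2+c\,\mathcal G_2x_4)+k_3(\mathcal G_2x_4-D_0\xi_3),\\
D_1b={}&\gamma_1\sigma_1(g_2^{\rm T}\Phi+k_1e_2^{\rm T}g_2)\Phi+(k_1\dot{\hat p}_1+\hat p_1+k_1k_2\sigma_1+\hat\theta_1+k_3c)g_2.
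\end{aligned}
$$
The printed formulas differ from these as follows.

1. The components of $x_3$ and $x_4$ are listed with the thrust first, although the printed $g_4$ and $\mathcal G_2$ require the angle first.
2. The minus sign in $\xi_4$ is missing.
3. The update law for $\hat\vartheta_1$ has $\Sigma$ in place of $\Psi$.
4. The printed $\Sigma$ omits $\mathcal G_2^{\rm T}e_3$. Within $D_0b$, it has $2\hat p_1f_2$ for $\hat p_1f_2$ and $k_1\hat p_1g_2$ for $k_1\dot{\hat p}_1g_2$.
5. The printed $\Psi$ omits the term containing $k_1e_2^{\rm T}g_2$.

With these corrections, the derivative (12) is exactly the one asserted in [6].

### B. Vertical Trajectory

Consider the states with $e_{1,1}=\dot r_1=\phi=\dot\phi=0$. At these states $\mathcal G_2=\operatorname{diag}(-F,1)$, and the formulas above show that $b,e_4,\Sigma,\Psi$ have zero first components and polynomial second components. Hence $M=0$ and $\dot{\hat p}_2=0$, and the set is invariant. On it, the closed loop is a polynomial system in
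$$
(r_2,\ \dot r_2,\ F,\ \dot F,\ \hat p_1,\ \hat\theta_1,\ \hat\vartheta_1). \tag{14}
$$

This polynomial system has a local solution through any point with $F=0$ and $\dot F=-1$. Starting slightly earlier on that solution gives a closed-loop trajectory with $F(0)>0$ whose thrust reaches zero in finite time. The second alternative in Theorem 1(ii) therefore occurs.

### C. Hover with the Printed Formulas

Now order the states consistently, as in item 1, but leave items 2–5 uncorrected.

At hover with exact estimates, $e=0$ and the vector $v$ of (9) is zero. By item 4, the printed formulas instead give
$$
v=\mathcal G_2^{-1}(p_1f_2+k_1g_2)=(1-k_1)p_1\mathcal G_2^{-1}f_2.
$$
Since $\dot x_4=-v$ there, this state is not an equilibrium when $k_1\neq1$.

Allowing other values of the estimates does not restore the theorem. Fix all gains except $k_4$, and take any equilibrium with $e=0$ and $\phi=0$. It is an equilibrium for every $k_4$, because $k_4$ multiplies $e_4$. The conditions $\dot x_2=e_3=0$ give $\hat p_1=p_1$. The conditions $x_4=e_4=0$ then give $0=b=c(1-\hat\theta_1p_1)f_2$, so $\hat\theta_1=\theta_1$.

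The vertical states are still invariant. Let $A$ be the Jacobian at the equilibrium in the variables (14). The gain $k_4$ occurs only in the equation
$$
\ddot F=-v_2-k_4(\dot F-b_2).
$$
The other six rows of $A$ have zero diagonal entries. Of these six equations, only those for $F$ and $\hat\vartheta_1$ involve $\dot F$, and $b_2$ does not depend on $\hat\vartheta_1$. The coefficient of $s^5$ in $\det(sI-A)$, which is the sum of the principal $2\times2$ minors, is therefore
$$
C_0-k_4\frac{\partial b_2}{\partial F}=C_0-k_4(k_1+k_2\theta_1+k_3),
$$
where $C_0$ does not depend on $k_4$.

This coefficient is negative for large $k_4$. A real monic polynomial with all its roots in the closed left half-plane has nonnegative coefficients, so $A$ has an eigenvalue with positive real part. An equilibrium of a smooth system with such an eigenvalue is unstable [11, Theorem 4.7]. Stability for all positive gains thus fails for the printed formulas.

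## V. CONCLUSIONS

This paper proved the stability theorem of [6], for a constant reference and with the corrections listed in Section IV-A, from four error equations, one quadratic function, and an averaging inequality. The same argument showed that the backstepping errors converge from every initial condition with nonzero thrust unless the thrust reaches zero in finite time, and a vertical trajectory showed that this exception occurs.

Moving references and the three-dimensional vehicle are not treated here. It would be useful to know whether an analogue of (7) gives the same alternative in those settings.
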